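# WHEN NEURONS FIND THE INDEX SUBSPACE: A PHASE TRANSITION IN THE OUTPUT-WEIGHT BOUND OF MEAN-FIELD NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feature learning in multi-index regression is usually pictured as neurons turning toward the index subspace. We determine how many do so, how closely, and where they end up, for the long-time limit of mean-field Langevin dynamics on tanh networks with output weights bounded by $A$. The answer changes abruptly at $A=V$, the half-space variation of the target. Consider $N$ Gaussian samples in dimension $d$, at temperature $(Nd)^{-1/2}$. If $A<V$, the predictor is inconsistent, yet almost all neurons align once $N\gg d$. If $A>V$, the predictor is consistent once $N\gg d$, yet no polynomial sample size brings a positive fraction of neurons within a vanishing angle of the subspace. Beyond polynomial sample sizes, exactly a fraction $V/A$ reaches the angle $(\log d/\log N)^{1/2+o(1)}$. For compactly supported links, these neurons converge to an explicit law on half-spaces. The proofs rest on a sharp entropy estimate: representing an $m$-index target to accuracy $\varepsilon$ in fixed dimension costs relative entropy $(1+o(1))\frac{V(d-m)}{2A}\log\log(1/\varepsilon)$. In bounded dimension, the sharp statements assume that the ridge directions of the link have a density.

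## 1 INTRODUCTION

The standard explanation for why neural networks outperform fixed kernels is that training moves neurons toward the directions on which the target depends. Prediction guarantees say little about this, because many different hidden layers compute nearly the same function. Which of them does training select?

Mean-field Langevin dynamics (MFLD) makes the question precise, since it converges to the unique minimizer of an entropy-regularized risk (Mei et al., 2018; Hu et al., 2021; Nitanda et al., 2022; Chizat, 2022). Anonymous (2026) studied this minimizer for tanh networks with bounded output weights and a Gaussian prior on the hidden layer. For one family of targets in fixed dimension, they proved that some positive fraction of neurons lies within angle $O((\log N)^{-1/2})$ of the index subspace. The smoothed gradients of their predictor align at a polynomial rate, and their simulations also show neurons lagging behind the predictor. It remained unknown whether the logarithm is real, what the fraction is, and what happens in high dimension.

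We answer these questions. One number attached to the link, its half-space variation $V$, governs all three. Write the temperature as $\lambda=d^{-\kappa}$.

- **Low dimensionality costs only an iterated logarithm of entropy.** When $A>V$, the least relative entropy of a network with squared error $d^{-\kappa}$ is asymptotic to $\frac{V}{2A}(d-m)\log\kappa$. The previous upper bound was of order $d\kappa\log d$.
- **With a slack output bound, a fraction $V/A$ of the neurons aligns, and does so slowly.** These neurons lie at angle $\kappa^{-1/2+o(1)}$, saturate the output bound, and carry the whole signal. Polynomial sample sizes keep $\kappa$ bounded, so they give weak but not strong recovery by individual neurons.
- **With a binding output bound, almost all neurons align from nearly linear sample size.** This happens for every $A<V$, which is exactly when the model cannot approximate the target.

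**Organization.** Sec. 2 fixes the model and defines $V$. Sec. 3 computes the entropy cost of an accurate network. Secs. 4 and 5 treat the two sides of the transition. Sec. 6 covers earlier work and limitations. The appendices contain complete proofs.

## 2 Problem Setup

**Gaussian multi-index regression.** Let $\gamma_d$ be the standard Gaussian law on $\mathbb R^d$. The data are $N$ independent copies of
$$X\sim\gamma_d,\qquad Y=f^\star(X)+\xi,\qquad f^\star(x)=h(E^\top x),$$
where $E\in\mathbb R^{d\times m}$ has orthonormal columns, $1\le m<d$, and $\xi\sim\mathcal N(0,\sigma_\xi^2)$ is independent of $X$. We assume that $h\neq0$ and
$$h(z)=\int\tanh(u^\top z+b)\,\mathrm d\alpha(u,b),\qquad\int(1+|u|^2+b^2)\,\mathrm d|\alpha|<\infty\tag{1}$$
for a signed measure $\alpha$ on $(\mathbb R^m\setminus\{0\})\times\mathbb R$. Since tanh is odd, we may take $\alpha\ge0$.

Call $h$ *diffuse* if $\alpha$ can be chosen so that $u/|u|$ has a density on $\mathbb S^{m-1}$. This is automatic for $m=1$. Finite sums of nonconstant tanh units satisfy (1). So does the rough family $\mathcal G$ of Anonymous (2026, Prop. C.7), whose members are diffuse and compactly supported.

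**Mean-field networks and estimator.** For a probability law $\nu$ on $[-A,A]\times\mathbb R^d\times\mathbb R$, let
$$f_\nu(x)=\int a\tanh(w^\top x+b)\,\mathrm d\nu(a,w,b).$$
The prior is $\nu_0=\mathrm{Unif}[-A,A]\otimes\mathcal N(0,\tau^2I_d)\otimes\mathcal N(0,\tau_b^2)$, with $c_0/d\le\tau^2\le1/c_0$. Put $\ell_f(x,y)=(y-f(x))^2$, let $P_N$ be the empirical law, and define
$$\mathcal R(\nu)=\|f_\nu-f^\star\|^2_{L^2(\gamma_d)},\qquad K(\nu)=\mathrm{KL}(\nu\|\nu_0),\qquad J(\nu)=P_N\ell_{f_\nu}+\lambda K(\nu).$$

The estimator $\widehat\nu$ is any measurable choice with $J(\widehat\nu)\le\inf J+\lambda d$. This includes the long-time limit of MFLD (Anonymous, 2026, Prop. E.2). It also includes the law of one neuron under the Gibbs distribution of a finite network of width at least $A^2/(\lambda d)$ (Appendix D.1).

**Temperature and angle.** Throughout,
$$(Nd)^{-1/2}\le\lambda\le d^{-1},\qquad\kappa:=\frac{\log(1/\lambda)}{\log d}\ge1.\tag{2}$$
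At the lowest temperature, $\lambda d=\sqrt{d/N}$ and $\kappa=\frac12(1+\log N/\log d)$. Let $\vartheta\in[0,\pi/2]$ be the angle between $w$ and $\mathrm{Range}(E)$, and let
$$\mathcal C=\{(a,w,b):\sin\vartheta\le\kappa^{-1/4}\}.$$

We fix $m,h,A,\sigma_\xi,\tau_b,c_0$. Limits are taken along arbitrary sequences of $(d,N,E,\tau,\lambda)$, and constants never depend on these five quantities. The sharp results assume that
$$\kappa\to\infty,\quad\text{and either $h$ is diffuse or }d\to\infty.\tag{3}$$

**Half-space variation.** Let $\mathbb H=\mathbb S^{m-1}\times\mathbb R$ and $\mathsf s_{\omega,t}(z)=\operatorname{sgn}(\omega^\top z-t)$. For a measure $\beta$ on $\mathbb H$, let $\check\beta$ be its image under $(\omega,t)\mapsto(-\omega,-t)$. By Lem. A.2, there is a unique finite measure $\rho\ge0$ with
$$h=\int\mathsf s_{\omega,t}\,\mathrm d\rho,\qquad\rho\perp\check\rho.\tag{4}$$
We set $V=\rho(\mathbb H)$. For $m=1$, this is $\frac12\int|h'|$. For smooth compactly supported $h$, Fourier inversion in polar coordinates gives
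$$\mathrm d\rho=(G_\omega'(t))_+\,\mathrm d\omega\,\mathrm dt,\qquad G_\omega(t)=\frac1{2(2\pi)^m}\int_{\mathbb R}|\zeta|^{m-1}\widehat h(\zeta\omega)e^{i\zeta t}\,\mathrm d\zeta.$$

## 3 The Entropy Cost of Low Dimensionality

No law of finite entropy represents $f^\star$ exactly (Anonymous, 2026, Lem. C.10), so the entropy must diverge as the error vanishes. The next two propositions determine how fast.

**Proposition 3.1 (Accurate networks of low entropy).** *Let $A>V$ and $\eta>0$. Put $D=d-m$ if $h$ is diffuse, and $D=d$ otherwise. For every $d>m$ and $\kappa\ge1$, there is a law $\mu$ with*
$$\mathcal R(\mu)\le C_\eta d^{-\kappa},\qquad K(\mu)\le\Big(\frac V{2A}+\eta\Big)D\log\kappa+C_\eta d.$$

*Proof idea.* We spread each neuron away from the subspace with a signed kernel of width about $k^{-1/2}$ whose first $2k$ moments vanish. The kernel can be chosen with total variation close to one, so any slack in the output bound pays for its negative part. A deconvolution in the bias undoes the smoothing caused by the perpendicular coordinates. The remaining error has Hermite degree above $2k$ in those coordinates. See Appendix B. □

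**Proposition 3.2 (Accuracy forces alignment).** *For every $\eta>0$ there are $M,\epsilon>0$ such that, for all $d>m$, all integers $k\ge1$ and all $\nu\ll\nu_0$,*
$$\mathcal R(\nu)\le\epsilon\,d^{-5(k-1)}\quad\Longrightarrow\quad\int_{\{\tan\vartheta\le M/\sqrt k\}}|a|\,\mathrm d\nu\ge V-\eta.$$
*This requires only (4), not (1).*

*Proof idea.* We reweight the perpendicular inputs by a radial polynomial. The resulting measure is signed, but each of its one-dimensional projections is a probability law with density at most $k^{-1/2}$. This leaves the target unchanged and averages out every neuron at angle much larger than $k^{-1/2}$. The remaining neurons must account for all of $\rho$. See Appendix C. □

**Theorem 3.3 (Sharp entropy cost).** *Let $A>V$. Under (3),*
$$\inf\{K(\nu):\mathcal R(\nu)\le d^{-\kappa}\}=(1+o(1))\,\frac V{2A}\,(d-m)\log\kappa.$$

For fixed $d$ and $\varepsilon=d^{-\kappa}$, we have $\log\kappa\sim\log\log(1/\varepsilon)$.

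> **Takeaway: What accuracy requires of the hidden layer.**
> Neurons at angle about $\kappa^{-1/2}$ are necessary and sufficient for error $d^{-\kappa}$. Cancellation between neurons provides the rest of the precision.

## 4 Feature Learning Under a Slack Output Bound

We first give bounds that apply to every link satisfying (1).

**Theorem 4.1 (Prediction without strong recovery).** *Let $A>V$. For every $\delta\in(0,1)$,*
$$\mathbb E\,\mathcal R(\widehat\nu)\le C\lambda d\log(e\kappa),\qquad\mathbb E\,\widehat\nu(\sin\vartheta\le\delta)\le\frac{C\log(e\kappa)}{\log(1/\delta)}.$$
*If $\lambda d\to0$, then for every $\eta>0$ there is $M$ such that $\widehat\nu(\tan\vartheta\le M/\sqrt\kappa)\ge V/A-\eta$ with probability tending to one.*

Suppose $d\to\infty$ and $N$ is at most polynomial in $d$. Then $\kappa$ is bounded at every temperature in (2), so the fraction of neurons within any vanishing angle tends to zero. At the lowest temperature the risk is nevertheless $O(\sqrt{d/N})$.

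When $\kappa$ diverges, the upper and lower entropy bounds match and determine the aligned part of the hidden layer.

**Theorem 4.2 (Fraction, angle, and law of the aligned neurons).** *Let $A>V$ and assume (3). The following limits hold in probability.*

(i) *$K(\widehat\nu)/((d-m)\log\kappa)\to V/(2A)$.*

(ii) *The law of $\log(1/\sin\vartheta)/\log\kappa$ under $\widehat\nu$ converges weakly to*
$$\Big(1-\frac VA\Big)\delta_0+\frac VA\,\delta_{1/2}.$$

(iii) *The aligned neurons saturate the output bound and reproduce the target:*
$$\int_{\mathcal C}(A-|a|)\,\mathrm d\widehat\nu\to0,\qquad\Big\|\int_{\mathcal C}a\tanh(w^\top\cdot+b)\,\mathrm d\widehat\nu-f^\star\Big\|_{L^2(\gamma_d)}\to0.$$

(iv) *Suppose also that $h$ has compact support. Then $\widehat\nu(\mathcal C\cap\{|w|\le M\})\to0$ for every $M$. The image of $\widehat\nu|_{\mathcal C}$ under $(a,w,b)\mapsto\operatorname{sgn}(a)(E^\top w,-b)/|E^\top w|$ converges weakly to $\rho/A$. In $L^2(\gamma_d^{\otimes2})$,*
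$$\int_{\mathcal C}\tanh(w^\top x+b)\tanh(w^\top x'+b)\,\mathrm d\widehat\nu-\frac1A\int\mathsf s_{\omega,t}(E^\top x)\,\mathsf s_{\omega,t}(E^\top x')\,\mathrm d\rho\to0.$$

*Proof idea.* Placing mass at angle $\vartheta$ costs about $(d-m)\log(1/\sin\vartheta)$ entropy per unit mass. Prop. 3.2 forces mass $V/A$ to angle $O(\kappa^{-1/2})$. By Prop. 3.1, this already uses all the entropy available to the estimator. No further mass can align at a power of $\kappa$, and none can align at a higher power. The aligned neurons then have just enough output weight to represent $h$, and $\rho$ is the only representation of that size. See Appendix D. □

**The rough family in fixed dimension.** Thm. 4.2 extends down to the temperature of Anonymous (2026), up to a polylogarithmic factor (Appendix D.3). Thus the exponent in their width $(\log N)^{-1/2}$ is sharp in this range, and their unspecified fraction is $V/A$. Their family has $V\le A/4$, so asymptotically at least three quarters of the neurons stay outside that neighborhood.

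> **Takeaway: What a consistent network learns.**
> A fraction $V/A$ of the neurons carries the signal. Halving their angle requires raising the inverse temperature to roughly its fourth power.

## 5 Feature Learning Under a Binding Output Bound

For $A<V$, the network has no output weight to spare for cancellations.

**Theorem 5.1 (Strong recovery without consistency).** *Let $A<V$. Then $\mathcal R(\nu)\ge c>0$ for all $d$ and $\nu$. If $\lambda d\to0$, then*
$$\mathbb E\int\sin^2\vartheta\,\mathrm d\widehat\nu\to0.$$
*If $h$ is odd, this expectation is at most $C\sqrt d\,(\lambda d)^{1/26}$.*

*Proof idea.* The best approximation leaves a nonzero residual, and almost every neuron must correlate maximally with it. Tilting a neuron out of the subspace adds Gaussian noise to its threshold, which strictly lowers the correlation. See Appendix E. We have not optimized the exponent. □

**A concrete example.** Let $h=\tanh$, so that $V=1$. Take $\lambda=(Nd)^{-1/2}$ and $d\to\infty$. With $A=0.99$ and $N=\lceil d\log d\rceil$, almost all neurons converge in direction to the teacher's axis. With $A=1.01$ and $N=d^{100}$, the risk is $O(d^{-49})$, but only a vanishing fraction of the neurons lies within any vanishing angle of that axis.

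**Corollary 5.2 (The aligned fraction).** *Under (3), $\widehat\nu(\mathcal C)\to\min\{1,V/A\}$ in probability for every $A>0$.*

The formula suggests that the aligned fraction disappears when the hard bound is removed. This is so.

**Proposition 5.3 (No output bound).** *Replace $\mathrm{Unif}[-A,A]$ by $\mathcal N(0,1)$ in the prior and allow $a\in\mathbb R$. If $\kappa\to\infty$ and $\lambda\sqrt{N/d}\to\infty$, then $\mathcal R(\widehat\nu)\to0$ and $\widehat\nu(\mathcal C)\to0$ in probability.*

> **Takeaway: What the output bound controls.**
> The same threshold $A=V$ separates inconsistency from consistency, and nearly linear from superpolynomial sample size for neuron alignment.

## 6 Discussion and Limitations

**Implications for measuring feature learning.** The overlap between neurons and target directions is a common measure of successful learning. In this model it can rank an inconsistent network above an accurate one. Our negative results concern individual neurons. They do not prevent recovery of the subspace from the predictor or from averages over neurons.

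**Implications for parameter bounds.** Anonymous (2026) showed that bounds on the hidden layer change what a network can approximate. Their noncompact model keeps one hard bound, on the output weights. Cor. 5.2 and Prop. 5.3 show that this bound sets the aligned fraction, even when it causes no approximation error.

**Relation to prior work.** The closest results are Props. C.9 and D.15 of Anonymous (2026): an $O(\log(1/\varepsilon))$ entropy bound and a one-sided alignment bound, both in fixed dimension. Our Prop. 3.2 develops the idea of their translation test, and our frequency decomposition follows their dyadic ridge construction.

Shang et al. (2026) prove parameter recovery through local barycenters for spherical MFLD with well-specified links. Mousavi-Hosseini et al. (2023) show that weight decay drives first-layer weights to the index subspace under online SGD, which has no entropy term. Mousavi-Hosseini et al. (2025) obtain vanishing risk for MFLD from nearly linear sample size, so the prediction bound in Thm. 4.1 serves mainly as a contrast. Vaintrob & Hänni (2026) relate learnability on the Boolean cube to polynomial bounds on a reduced entropy, an analogue of the quantity in Thm. 3.3. Statistical-physics analyses of other scalings predict that specialized and unspecialized neurons can coexist (Rubin et al., 2024; Barbier et al., 2025).

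Half-space variation goes back to Barron (1992) and Kůrková et al. (1997). For Radon-transform descriptions of minimal representations, see Ongie et al. (2020). Our kernel is a tapered, nearly positive variant of the higher-order Gaussian kernels of Wand & Schucany (1990).

**Limitations.** We treat Gaussian inputs and the tanh activation, and give no bound on training time. The sample-size statements refer to the temperatures in (2); much lower temperatures remain open. For the neurons outside $\mathcal C$, we prove that their angle is $\kappa^{-o(1)}$ and that their total output vanishes, but we do not identify their law. The polynomial rate in Thm. 5.1 is proved only for odd links, and we do not determine the speed of alignment at $A=V$.

## A Half-Space Representations

### A.1 Conventions

Put $n=d-m$, so that $d\le(m+1)n$. Complete $E$ to an orthogonal matrix $(E,E_\perp)$, and write $z=E^\top x$, $x_\perp=E_\perp^\top x$, $u=E^\top w$ and $Z=E^\top X$. Let $\varsigma=\max\{1,\tau\sqrt d\}$. Then $\varsigma^2\le Cd$ and $\varsigma^2/\tau^2\le Cd$.

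The norm $\|\cdot\|_2$ is the Gaussian $L^2$ norm, and $\|\beta\|$ is the total variation of a measure. Let $\phi$ be the standard normal density and $\mathrm H_j$ the orthonormal Hermite polynomials. For unit vectors $\mathbf e,\mathbf e'$,
$$\mathbb E[\mathrm H_j(\mathbf e^\top X)\mid\mathbf e'^\top X]=(\mathbf e^\top\mathbf e')^j\,\mathrm H_j(\mathbf e'^\top X).\tag{5}$$
Hence, if $\mathbf e$ is uniform on the unit sphere of a $D$-dimensional subspace,
$$\|\mathbb E_{\mathbf e}\mathrm H_{2j}(\mathbf e^\top\cdot)\|_2^2=\mathfrak m_j(D):=\prod_{i<j}\frac{1+2i}{D+2i},\qquad D^{-j}\le\mathfrak m_j(D)\le\min\{1,2j/D\}^j.\tag{6}$$
Here $\mathfrak m_j(D)$ is the $2j$-th moment of one coordinate of $\mathbf e$. It is nonincreasing in $j$ and in $D$.

For a univariate polynomial $P$ of degree less than $k$,
$$\sup_rP(r)^2\phi(r)\le\sqrt k\,\|P\|_2^2.\tag{7}$$
Indeed, $F=P\sqrt\phi$ has derivative $\frac12(P'-(rP-P'))\sqrt\phi$. Both $P'$ and $rP-P'$ have norm at most $\sqrt k\|P\|_2$, and $\sup F^2\le\int|FF'|$.

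Let $\Lambda$ have density $\psi=\frac12\operatorname{sech}^2$. Then
$$\tanh s=\mathbb E\operatorname{sgn}(s-\Lambda),\qquad\widehat\psi(\xi)=\int e^{-i\xi t}\psi(t)\,\mathrm dt=\frac{\pi\xi/2}{\sinh(\pi\xi/2)}.$$
Finally, let $U$ be any random variable with $\mathbb EU^2\le\delta^2$. Splitting at $|U|=\delta^{2/3}$ gives
$$\mathbb P\{\operatorname{sgn}(\omega^\top Z-t+U)\ne\mathsf s_{\omega,t}(Z)\}\le2\delta^{2/3}.\tag{8}$$

### A.2 Uniqueness and minimality

For $H\in L^2(\gamma_m)$, put $C_H(\omega,t)=\langle H,\mathsf s_{\omega,t}\rangle$. A function or measure on $\mathbb H$ is *odd* if it changes sign under $(\omega,t)\mapsto(-\omega,-t)$.

**Lemma A.1 (Polynomial tests).** *As $H$ ranges over mean-zero polynomials, each of the families $\{C_H\}$ and $\{\partial_t^2C_H\}$ is dense in the odd functions of $C_0(\mathbb H)$.*

*Proof.* The mean-zero polynomials are spanned by $H=\mathrm H_j(\theta^\top z)$ with $j\ge1$ and $|\theta|=1$. For these, (5) gives
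$$C_H(\omega,t)=c_j(\theta^\top\omega)^j\phi^{(j-1)}(t),\qquad c_j\ne0.\tag{9}$$
Suppose an odd finite measure $\beta$ annihilates one of the families. Let $Q$ be a homogeneous polynomial of degree $i$, and let $\beta_Q$ be the $t$-marginal of $Q(\omega)\beta$.

When $j-i\ge0$ is even, $Q$ agrees on the sphere with a combination of the powers $(\theta^\top\omega)^j$. Thus $\int\phi^{(l)}\mathrm d\beta_Q=0$ for all large $l$ with $l-i$ odd. When $l-i$ is even, the integral vanishes because $\beta$ is odd. The entire function $\phi*\beta_Q$ is therefore a polynomial. It tends to zero on the real line, so $\beta_Q=0$. Since $Q$ is arbitrary, $\beta=0$, and Hahn–Banach gives the claim. □

**Lemma A.2 (The minimal measure).** *There is a unique $\rho$ satisfying (4). Let $\beta\ge0$ be a finite measure on $\mathbb H$. If $\int\mathsf s\,\mathrm d\beta-h$ is constant, or if $\beta$ and $\rho$ agree on all odd functions in $C_c(\mathbb H)$, then $\beta\ge\rho$.*

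*Proof.* Let $\mathsf B\alpha$ be the image of $\alpha\otimes\psi(t)\mathrm dt$ under $(u,b,t)\mapsto(u,t-b)/|u|$. Then $h=\int\mathsf s\,\mathrm d\mathsf B\alpha$. For a signed measure $\beta$, write $\beta^\circ=(\beta-\check\beta)_+$. It has the same odd part as $\beta$ and is singular to its own reflection. Hence $\rho=(\mathsf B\alpha)^\circ$ satisfies (4).

Under either hypothesis, $\beta-\check\beta=\rho-\check\rho$; in the first case this uses Lem. A.1. Thus $\beta\ge\beta^\circ=\rho$, with equality if $\beta\perp\check\beta$. □

**Lemma A.3 (Nearly minimal tanh representations).** *For each $\eta>0$, (1) holds with some $\alpha\ge0$ of mass at most $V+\eta$. If $h$ is diffuse, its direction marginal can be chosen to have a density.*

*Proof.* For $R\ge2$, define $\psi^R$ by $\widehat{\psi^R}(\xi)=\widehat\psi(\xi)/\widehat\psi(\xi/R)$. Then
$$\tanh s=\int\tanh(R(s-t))\,\psi^R(t)\,\mathrm dt.$$
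Since $1/\widehat\psi(\xi/R)=\int_0^1\cosh(\pi\xi y/2R)\,\mathrm dy$, the functions $\psi^R$ are bounded in Schwartz space and converge there to $\psi$ as $R\to\infty$.

Start with any $\alpha\ge0$ in (1). Let $\alpha'$ be its restriction to $1/M\le|u|\le M$, where $M$ is so large that $\|\alpha-\alpha'\|\le\eta/3$. Apply the last identity with $R=L/|u|$ and $L\ge2M$. The function represented by $\alpha'$ becomes $\int\tanh(L(\omega^\top z-t))\,\mathrm d\beta_L$. The signed measure $\beta_L$ has a finite second moment, and $\|\beta_L-\mathsf B\alpha'\|\to0$ as $L\to\infty$.

We may replace $\beta_L$ by $\beta_L^\circ$. Its mass is $\frac12\|\beta_L-\check\beta_L\|\le V+\eta/3+o(1)$. Adding back $\alpha-\alpha'$ gives the required representation. Each step preserves absolute continuity of the direction marginal. □

## B Accurate Networks of Low Entropy

Constants in this appendix may depend on $\eta\in(0,1)$ unless they are called absolute.

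### B.1 A nearly positive kernel of high order

**Lemma B.1.** *For every integer $k\ge1$, there is an even function $\Psi$ such that $\int Q\Psi=Q(0)$ for all polynomials $Q$ of degree at most $2k$, and*
$$\int e^{r^2/4}|\Psi(r)|\,\mathrm dr\le1+\eta/3,\qquad\sup_re^{r^2/4}|\Psi(r)|\le C\sqrt k.$$

*Proof.* Fix $\epsilon\in(0,1)$, and let $\Psi_0$ be the density of $\mathcal N(0,\epsilon/k)$. The Hermite generating function gives $\int\mathrm H_{2i}\Psi_0=(1-\epsilon/k)^i\mathrm H_{2i}(0)$. Set
$$\delta_i=\{1-(1-\epsilon/k)^i\}\min\{1,(2-i/k)_+\},\qquad P=\sum_{i<2k}\delta_i\mathrm H_{2i}(0)\mathrm H_{2i},\qquad\Psi=\Psi_0+P\phi.$$
Then $\int\mathrm H_{2i}\Psi=\mathrm H_{2i}(0)$ for $i\le k$, which is the moment condition.

We have $|\delta_i|\le2\epsilon$, $|\delta_i-\delta_{i+1}|\le3\epsilon/k$, and $\mathrm H_{2i}(0)^2=\binom{2i}i4^{-i}\le(1+i)^{-1/2}$. The three-term recurrence gives
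$$rP=\sum_{i<2k}(\delta_i-\delta_{i+1})\sqrt{2i+1}\,\mathrm H_{2i}(0)\,\mathrm H_{2i+1}.$$
Hence $\|P\|_2^2+k\|rP\|_2^2\le C\epsilon^2\sqrt k$ with $C$ absolute. By Cauchy–Schwarz,
$$\int|P|\sqrt\phi\le\big(\|P\|_2^2+k\|rP\|_2^2\big)^{1/2}\Big(\int\frac{\mathrm dr}{1+kr^2}\Big)^{1/2}\le C\epsilon.$$
By (7), also $\sup|P|\sqrt\phi\le C\sqrt k$.

The function $e^{r^2/4}\phi$ is a constant multiple of $\sqrt\phi$. Moreover, $e^{r^2/4}\Psi_0$ has integral at most $1+\epsilon$ and supremum at most $\sqrt{k/\epsilon}$. Take $\epsilon$ to be a small multiple of $\eta$. □

**Lemma B.2 (Plane waves).** *Let $\mathbf e$ be uniform on the unit sphere of a $D$-dimensional subspace. For $|\zeta|\le1/4$, the function*
$$\mathcal E_\zeta(x)=\int\Psi(r)\,e^{\zeta^2r^2/2}\,\mathbb E_{\mathbf e}\cos(\zeta r\,\mathbf e^\top x)\,\mathrm dr-1$$
*satisfies $\|\mathcal E_\zeta\|_2^2\le16\zeta^2\cdot16^{-k}\mathfrak m_k(D)$.*

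*Proof.* Expand $e^{y^2/2}\cos(ys)=\sum_j(-1)^jy^{2j}\mathrm H_{2j}(s)/\sqrt{(2j)!}$ at $y=\zeta r$. The partial sums have norm at most $e^{y^2/2}$, so we may integrate against $\Psi$ term by term. The constant term cancels the $-1$, and the terms $1\le j\le k$ vanish. For the others, $|\int r^{2j}\Psi|\le2\cdot4^jj!$. Orthogonality, (6), and $(j!)^2\le(2j)!$ give
$$\|\mathcal E_\zeta\|_2^2\le4\,\mathfrak m_k(D)\sum_{j>k}(4\zeta^2)^{2j}\le16\zeta^2\cdot16^{-k}\mathfrak m_k(D).\qquad\square$$

### B.2 Spreading one neuron

**Lemma B.3.** *For every $k\ge1$, there are random variables $\Omega,R,r,t,\mathsf c$ with the following properties.*

(a) *$|\mathsf c|\le1+\eta$. The variable $\Omega\ge1$ is discrete, and $\mathbb E\Omega^2\le C$.*

(b) *Given $\Omega$, the variables $R,r,t$ are independent, and $R$ is uniform on $[\varsigma\Omega,2\varsigma\Omega]$. The density of $r$ is even and at most $C\sqrt k$. The density of $t$ is at most $C$. Both have second moment at most $C$.*

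(c) *Let $\mathbf e$ be as in Lem. B.2 and independent of these variables. For every affine function $s$,*
$$\Big\|\,\mathbb E\Big[\mathsf c\tanh\Big(R\Big(s(x)+\frac{r\,\mathbf e^\top x}{4\Omega}-t\Big)\Big)\Big]-\tanh s(x)\Big\|_2^2\le C\,16^{-k}\mathfrak m_k(D).$$

*Proof.* Choose a smooth even $\chi_0:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. For $j\ge1$, let $\chi_j(y)=\chi_0(y)-\chi_0(2y)$. Put $\Omega_j=2^j\Omega_0$, with $\Omega_0\ge1$ chosen below. Then $\sum_{j\ge0}\chi_j(\xi/\Omega_j)=1$. For $R\ge\Omega_j$, define $\psi_{j,r,R}$ by
$$\widehat\psi_{j,r,R}(\xi)=\widehat\psi(\xi)\,F(\xi/\Omega_j),\qquad F(y)=\frac{\chi_j(y)\,e^{r^2y^2/32}}{\widehat\psi(y\Omega_j/R)}.$$

*An envelope.* The function $F$ and its first four derivatives are bounded by $Ce^{r^2/8}$, with $C$ absolute. For $j=0$ we have $F(0)=1$. Thus $F(\xi/\Omega_0)-1$ and its first four derivatives are at most $Ce^{r^2/8}(1+|\xi|)/\Omega_0$. For $j\ge1$, the transform is supported on $|\xi|\ge\Omega_j/4$.

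All derivatives of $\widehat\psi$ decay exponentially, and $(1+t^4)|g(t)|\le\int(|\widehat g|+|\widehat g^{(4)}|)$ for every Schwartz function $g$. It follows that $|\psi_{j,r,R}|\le e^{r^2/8}\bar\psi_j$, where
$$\bar\psi_0(t)=\psi(t)+\frac{C\Omega_0^{-1}}{1+t^4},\qquad\bar\psi_j(t)=\frac{C\Omega_j^{-3}}{1+t^4}\quad(j\ge1),$$
again with $C$ absolute.

*The random variables.* Choose $\Omega_0$ so that $B_1=\sum_j\int\bar\psi_j\le1+\eta/3$. Let $B_2=\int e^{r^2/8}|\Psi|\in[1,1+\eta/3]$. Draw $(j,t)$ with density $\bar\psi_j(t)/B_1$, and independently draw $r$ with density $e^{r^2/8}|\Psi(r)|/B_2$. Set $\Omega=\Omega_j$, draw $R$ as in (b), and put
$$\mathsf c=B_1B_2\operatorname{sgn}(\Psi(r))\,e^{-r^2/8}\,\psi_{j,r,R}(t)/\bar\psi_j(t).$$
Properties (a) and (b) follow from the envelope and Lem. B.1.

*The error.* For an even Schwartz function $g$,
$$\int g(t)\tanh(R(s-t))\,\mathrm dt=\frac1\pi\int\widehat g(\xi)\,\widehat\psi(\xi/R)\,\frac{\sin(\xi s)}\xi\,\mathrm d\xi,$$
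since both sides vanish at $s=0$ and have the same derivative. Apply this to $\psi_{j,r,R}$ and use the symmetry of $\mathbf e$. The expectation in (c) equals
$$\sum_j\frac1\pi\int\widehat\psi(\xi)\,\chi_j(\xi/\Omega_j)\,\frac{\sin(\xi s(x))}\xi\,\{1+\mathcal E_{\xi/(4\Omega_j)}(x)\}\,\mathrm d\xi.$$
The terms with $1$ sum to $\tanh s(x)$. By Lem. B.2, the remainder has norm at most
$$\frac1\pi\Big(\int\widehat\psi\Big)\sum_j\Omega_j^{-1}\big(16^{-k}\mathfrak m_k(D)\big)^{1/2}.\qquad\square$$

### B.3 Proof of Prop. 3.1

Take $\eta$ so small that $A':=A(1-\eta)/(1+\eta)\ge V+\eta$, and take $\alpha$ from Lem. A.3. We split $\alpha=\alpha_1+\alpha_2$.

If $h$ is diffuse, let $\alpha_1$ be the restriction of $\alpha$ to the set where $|u|\ge1/M$ and the direction density is at most $M$. Choose $M$ so that $\|\alpha_2\|\le\eta$. If $h$ is not diffuse, let $\alpha_1=0$. Put $W_1=\mathrm{Range}(E)^\perp$ and $W_2=\mathbb R^d$, with dimensions $D_1=n$ and $D_2=d$.

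*The network.* For each nonzero $\alpha_i$, independently draw $(u_0,b_0)\sim\alpha_i/\|\alpha_i\|$, a uniform unit vector $\mathbf e\in W_i$, and the variables of Lem. B.3. Set
$$w=R\Big(Eu_0+\frac{r\,\mathbf e}{4\Omega}\Big),\qquad b=R(b_0-t),\qquad a\sim\mathrm{Unif}[A'\mathsf c-\eta A,\;A'\mathsf c+\eta A].$$
Then $|a|\le A$. Let $\mu_i$ be the law of $(a,w,b)$, and let
$$\mu=\sum_i\frac{\|\alpha_i\|}{A'}\,\mu_i+\Big(1-\frac{\|\alpha\|}{A'}\Big)\nu_0.$$
Since $f_{\nu_0}=0$, Lem. B.3(c) gives $\mathcal R(\mu)\le C\,16^{-k}\mathfrak m_k(n)$.

*Its entropy.* By convexity we may condition on $\Omega$. The quadratic terms coming from the prior satisfy
$$\mathbb E[|w|^2/\tau^2+b^2/\tau_b^2\mid\Omega]\le Cd\,\Omega^2.$$
We bound the remaining terms by the chain rule, in the order below. Convexity allows further conditioning on latent variables at each step.

1. For $i=1$, consider $u=Ru_0$. Its direction has bounded density. Given $u_0$, its radius is uniform on an interval of length at least $1/M$ inside $[1/M,\infty)$. So $u$ has bounded Lebesgue density and contributes at most $C$.

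2. Given $(R,u_0)$, the projection of $w$ onto $W_i$ is a translate of $\varsigma'r\mathbf e$, where $\varsigma'\ge\varsigma/4$. Let $p$ be the density of $r$. Then $r\mathbf e$ has density $2p(|y|)/(|\mathbb S^{D_i-1}|\,|y|^{D_i-1})$. We have $|\mathbb S^{D_i-1}|\ge(2/\sqrt{D_i})^{D_i}$ and $\mathbb E\log(1/|r|)\le\log(2e\|p\|_\infty)$. The expected log-density of $r\mathbf e$ is thus at most $D_i\log(C\sqrt{kD_i})$. Including the scale $\varsigma'$ and the Gaussian normalization, this step contributes at most
$$D_i\log\big(C\sqrt k\,\tau\sqrt{D_i}/\varsigma\big)\le\tfrac12D_i\log k+Cd.$$

3. Given $(R,u_0,b_0,r,\mathbf e)$, the bias has bounded density and contributes at most $C$.

4. The output weight contributes at most $\log(1/\eta)$.

Averaging over $\Omega$ and using convexity once more,
$$K(\mu)\le\frac{\|\alpha_1\|n+\|\alpha_2\|d}{2A'}\log k+Cd.$$

*The choice of $k$.* Let $y=\max\{1,n/(2k)\}$. By (6), $16^{-k}\mathfrak m_k(n)\le(16y)^{-k}$. Also $d\le2(m+1)ky$, so $\log d\le\log(2(m+1)k)\cdot\log(16y)$. Hence
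$$\mathcal R(\mu)\le Cd^{-k/\log(2(m+1)k)}.$$
Taking $k=\lceil C\kappa\log(e\kappa)\rceil$ gives $\mathcal R(\mu)\le Cd^{-\kappa}$ and $\log k\le(1+\eta)\log\kappa+C$. Replacing $\eta$ by a small multiple of itself completes the proof. □

## C Accuracy Forces Alignment

### C.1 A radial test with spread-out projections

Let $q_k=k^{-1}\sum_{j<k}\mathrm H_j^2$, and let $S_k$ have density $q_k\phi$. This is the one-point density of the Gaussian unitary ensemble. In particular, $S_1$ is standard normal and $\mathbb ES_k^2=k$. Maximizing (7) over $P$ at a fixed point gives $\sum_{j<k}\mathrm H_j^2\phi\le\sqrt k$, so
$$q_k\phi\le k^{-1/2}.\tag{10}$$

**Lemma C.1.** *There is a polynomial $Q_k$ on $\mathbb R^n$ with $\|Q_k\|_2^2\le d^{5(k-1)}$ such that, for every unit vector $\mathbf e'$,*
$$\mathbb E[Q_k(X_\perp)\mid\mathbf e'^\top X_\perp]=q_k(\mathbf e'^\top X_\perp).$$

*Proof.* Write $q_k=\sum_{i<k}c_i\mathrm H_{2i}$, and set
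$$Q_k=\sum_{i<k}\frac{c_i}{\mathfrak m_i(n)}\,\mathbb E_{\mathbf e}\mathrm H_{2i}(\mathbf e^\top\cdot).$$
The conditional expectation follows from (5). Gaussian hypercontractivity gives $\|\mathrm H_j^2\|_2\le3^j$, so $\|q_k\|_2^2\le9^{k-1}$. By (6) and $d\ge2$,
$$\|Q_k\|_2^2=\sum_{i<k}\frac{c_i^2}{\mathfrak m_i(n)}\le(9n)^{k-1}\le d^{5(k-1)}.\qquad\square$$

Let $\nu\ll\nu_0$. Write $\mathbb E_\nu$ for expectation over independent $(a,w,b)\sim\nu$, $\Lambda$ and $S_k$. Define
$$\omega=\operatorname{sgn}(a)\frac u{|u|},\qquad T_0=\frac{\Lambda-\operatorname{sgn}(a)\,b}{|u|},\qquad T_k=T_0+S_k\tan\vartheta.$$
For a unit vector $\mathbf e'$ that depends on the neuron,
$$a\tanh(w^\top x+b)=|a|\,\mathbb E_\Lambda\operatorname{sgn}\big(\omega^\top z-T_0-\tan\vartheta\;\mathbf e'^\top x_\perp\big).\tag{11}$$
Lem. C.1 therefore gives
$$\langle f_\nu,H(z)Q_k(x_\perp)\rangle=\mathbb E_\nu[|a|\,C_H(\omega,T_k)],\qquad\langle f^\star,H(z)Q_k(x_\perp)\rangle=\int C_H\,\mathrm d\rho.$$
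Now apply Lem. A.1 and Cauchy–Schwarz. For every odd $\chi\in C_c(\mathbb H)$ and every $\eta>0$,
$$\Big|\mathbb E_\nu[|a|\,\chi(\omega,T_k)]-\int\chi\,\mathrm d\rho\Big|\le\eta+C_{\chi,\eta}\big(d^{5(k-1)}\mathcal R(\nu)\big)^{1/2}.\tag{12}$$
If $|\chi|\le1$ and $\chi$ is supported on $|t|\le L$, then (10) gives
$$\big|\mathbb E[\chi(\omega,T_k)\mid a,w,b]\big|\le\frac{2L}{\sqrt k\tan\vartheta}.\tag{13}$$

*Proof of Prop. 3.2.* The odd measure $(\rho-\check\rho)/2$ has total variation $V$. So there is an odd $\chi\in C_c(\mathbb H)$ with $|\chi|\le1$ and $\int\chi\,\mathrm d\rho\ge V-\eta/4$. For small $\epsilon$, (12) gives $\mathbb E_\nu[|a|\chi(\omega,T_k)]\ge V-\eta/2$. By (13), the neurons with $\tan\vartheta>M/\sqrt k$ contribute at most $2AL/M$. Take $M=4AL/\eta$. □

Choosing $k=1+\lfloor(\kappa-1)/10\rfloor\ge\kappa/11$ gives the form used below. For each $\eta>0$ there is $M$ such that
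$$d^{(\kappa-1)/2}\mathcal R(\nu)\to0\quad\Longrightarrow\quad\nu(\tan\vartheta\le M/\sqrt\kappa)\ge V/A-\eta\ \text{ eventually}.\tag{14}$$

### C.2 Alignment costs entropy

**Lemma C.2.** *For $\eta\in(0,1)$ and every $\nu$ of finite entropy,*
$$K(\nu)\ge(1-\eta)\,n\int\log(1/\sin\vartheta)\,\mathrm d\nu-C_\eta.$$

*Proof.* Under $\nu_0$, the variable $\sin^2\vartheta$ has law $\mathrm{Beta}(n/2,m/2)$. Hence
$$\int(\sin\vartheta)^{-(1-\eta)n}\,\mathrm d\nu_0=\frac{\mathrm B(\eta n/2,m/2)}{\mathrm B(n/2,m/2)}.$$
This ratio is finite for each $n$ and tends to $\eta^{-m/2}$, so it is bounded in $n$. Apply the Donsker–Varadhan inequality. □

*Proof of Thm. 3.3.* Under (3), $D/n\to1$. For the upper bound, apply Prop. 3.1 with $\kappa$ increased by a constant large enough to absorb $C_\eta$. For the lower bound, combine (14) with Lem. C.2. Then let $\eta\downarrow0$. □

## D The Estimator Under a Slack Bound

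### D.1 From the sample to the population

**Lemma D.1.** *There is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma\le C$ such that, for every $\mu$,*
$$\mathcal R(\widehat\nu)+\lambda K(\widehat\nu)\le\mathcal R(\mu)+\lambda K(\mu)+\lambda d\,\Gamma.$$

*Proof.* Let $P$ be the data law, and let $s,s'$ range over signs of affine functions on $\mathbb R^d$. Define
$$U_N=\sup_{s,s'}|(P-P_N)(ss')|+\sup_s|(P-P_N)(Ys)|.$$
Half-spaces have VC dimension $d+1$. Both classes therefore have uniform $L^2$ entropy at most $Cd\log(e/\epsilon)$, relative to the envelopes $1$ and $|Y|$. The entropy-integral bound gives $\mathbb EU_N\le C\sqrt{d/N}\le C\lambda d$ (van der Vaart & Wellner, 1996, Thms. 2.6.7 and 2.14.1).

Each $f_\nu$ is a mixture of such signs with total weight $\int|a|\,\mathrm d\nu$. Thus
$$|(P-P_N)(\ell_{f_\nu}-Y^2)|\le\Big(1+\int|a|\,\mathrm d\nu\Big)^2U_N.\tag{15}$$
Apply this to both sides of $J(\widehat\nu)\le J(\mu)+\lambda d$. □

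**Finite width.** For a network $f_{\boldsymbol\theta}$ that averages $M$ neurons, the Gibbs law $\Pi\propto\exp(-MP_N\ell_{f_{\boldsymbol\theta}}/\lambda)\,\nu_0^{\otimes M}$ minimizes
$$J_M(\Pi)=\mathbb E_\Pi P_N\ell_{f_{\boldsymbol\theta}}+\frac\lambda M\,\mathrm{KL}(\Pi\|\nu_0^{\otimes M}).$$
Let $\Pi_1$ be its one-neuron marginal. Jensen's inequality, superadditivity of entropy, and a variance computation give, for every $\nu$,
$$J(\Pi_1)\le J_M(\Pi)\le J_M(\nu^{\otimes M})\le J(\nu)+A^2/M$$
(cf. Nitanda, 2024). So $\Pi_1$ is an admissible $\widehat\nu$ when $M\ge A^2/(\lambda d)$.

*Proof of Thm. 4.1.* Since $d^{-\kappa}=\lambda$, Prop. 3.1 and Lem. D.1 give
$$\frac{\mathcal R(\widehat\nu)}\lambda+K(\widehat\nu)\le\Big(\frac V{2A}+\eta\Big)D\log\kappa+(C_\eta+\Gamma)\,d.\tag{16}$$
Taking expectations proves the risk bound. Lem. C.2 and Markov's inequality then prove the angle bound. If $\lambda d\to0$, then $\kappa\le1+\log_2(1/(\lambda d))$ implies
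$$d^{(\kappa-1)/2}\,\mathbb E\mathcal R(\widehat\nu)\le C\sqrt{\lambda d}\,\log(e\kappa)\to0.$$
The last assertion follows from (14). □

### D.2 Proof of Thm. 4.2

Put $p=V/A$. By (16), every subsequence has a further subsequence along which, almost surely, $\nu=\widehat\nu$ satisfies
$$d^{(\kappa-1)/2}\mathcal R(\nu)\to0,\qquad\limsup\frac{K(\nu)}{n\log\kappa}\le\frac p2.\tag{17}$$
It suffices to prove the conclusions for deterministic sequences satisfying (17).

*Parts (i) and (ii).* Consider the nonnegative variable $\log(1/\sin\vartheta)/\log\kappa$. By Lem. C.2, its mean is at most $p/2+o(1)$, so its laws are tight. Every limit law has mean at most $p/2$. By (14), it also gives mass at least $p$ to $[\frac12,\infty)$. The only such law is $(1-p)\delta_0+p\delta_{1/2}$, which proves (ii). Lem. C.2 then gives the lower bound in (i).

*Part (iii).* Let $\beta$ be the measure on $\mathbb H$ defined by
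$$\int\chi\,\mathrm d\beta=\mathbb E_\nu[|a|\,\mathbf 1_{\mathcal C}\,\chi(\omega,T_0)].$$
By (ii), $\|\beta\|\le A\nu(\mathcal C)\to V$.

Apply (12) with $k=\lceil\sqrt\kappa\rceil$. Its last term vanishes by (17). By (ii), outside a set of mass $o(1)$, we have $\tan\vartheta\le\kappa^{-3/8}$ on $\mathcal C$ and $\tan\vartheta\ge\kappa^{-1/8}$ off $\mathcal C$. On the first set, $T_k-T_0\to0$ in probability because $\mathbb ES_k^2=k$. The second set contributes $O(\kappa^{-1/8})$ by (13). Hence
$$\int\chi\,\mathrm d\beta\to\int\chi\,\mathrm d\rho\qquad\text{for every odd }\chi\in C_c(\mathbb H).$$

By Lem. A.2, every vague limit of $\beta$ dominates $\rho$. Its mass is at most $V$, so it equals $\rho$ and no mass escapes. Thus $\beta\to\rho$ weakly, and
$$\int_{\mathcal C}(A-|a|)\,\mathrm d\nu=A\nu(\mathcal C)-\|\beta\|\to0.$$
By (11) and (8), the output of the neurons in $\mathcal C$ differs from $\int\mathsf s\,\mathrm d\beta$ by $o(1)$ in $L^2$. The map $(\omega,t)\mapsto\mathsf s_{\omega,t}$ is bounded and continuous into $L^2(\gamma_m)$, so $\int\mathsf s\,\mathrm d\beta\to h$.

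*Part (iv).* Let $\bar\rho$ be the direction marginal of $\rho$. We first show that it is symmetric. Since $h$ has compact support,
$$\int C_H(\omega,0)\,\mathrm d\bar\rho=\lim_{L\to\infty}\int C_H(\omega,t/L)\,\mathrm d\rho=\lim_{L\to\infty}\mathbb E[H(Z)h(LZ)]=0.$$
By (9), all odd moments of $\bar\rho$ vanish, which gives the symmetry. Since $\rho\le\mathsf B\alpha$, we can write
$$\rho=F(\omega,t)\,\bar\rho(\mathrm d\omega)\,\mathrm dt,\qquad\check\rho=F(-\omega,-t)\,\bar\rho(\mathrm d\omega)\,\mathrm dt,\qquad\int F(\omega,t)\,\mathrm dt=1.$$

Suppose that $\nu(\mathcal C\cap\{|u|\le M\})\ge c>0$ along a subsequence. By part (iii), $T_0$ is tight on $\mathcal C$. Choose $L$ so that $\mathcal C\cap\{|T_0|>L\}$ has probability at most $c/4$. For $M'$ large, a neuron with $|u|\le M$ has $\mathbb P(|T_0|>L)\ge\frac12$ whenever $|u|<1/M'$ or $|b|>M'$. Hence mass at least $c/2$ in $\mathcal C$ satisfies $1/M'\le|u|\le M$ and $|b|\le M'$.

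For these neurons, the density of $T_0$ is at least $\psi(M|t|+M')/M'$. Passing to a further subsequence, we find that $\rho$ dominates the product of this positive density with a nonzero measure on directions. So there is a set $B$ with $\bar\rho(B)>0$ such that $F>0$ almost everywhere on $B\times\mathbb R$. On that set, $\check\rho$ is nonzero and absolutely continuous with respect to $\rho$. This contradicts $\rho\perp\check\rho$.

Therefore $|u|\to\infty$ in measure on $\mathcal C$, and the term $\Lambda/|u|$ in $T_0$ vanishes. The stated image measure converges to $\rho/A$ by part (iii). By (8), outside a set of vanishing mass, each aligned feature is within $o(1)$ in $L^2$ of plus or minus its half-space sign. This gives the kernel limit. □

### D.3 Lower temperatures in fixed dimension

Fix $d$ and $\tau$. Put $\lambda'=N^{-(d+5)/(2d+5)}$ and $\Xi=\lambda'\log^{3d/2+2}(eN)$. At this value of $\lambda'$, Lem. D.7 of Anonymous (2026) states the following. For deterministic $\mu$ of finite entropy, with probability at least $1-CN^{-8}$, every $\nu$ of finite entropy satisfies
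$$(P-P_N)(\ell_{f_\nu}-\ell_{f_\mu})\le\tfrac18\|f_\nu-f_\mu\|_2^2+\tfrac{\lambda'}8\{K(\nu)+K(\mu)+2(d+1)\}+C\Xi.$$
If $\Xi\le\lambda\to0$, then on this event
$$\tfrac34\mathcal R(\widehat\nu)+(1-o(1))\lambda K(\widehat\nu)\le\tfrac54\mathcal R(\mu)+(1+o(1))\lambda K(\mu)+C\lambda.$$
With Prop. 3.1, this gives (17) for diffuse $h$. So Thm. 4.2 holds for these temperatures as well. No other proof here uses that lemma.

## E The Estimator Under a Binding or Absent Bound

### E.1 Excess over the best approximation

Let $A\le V$. Put $\overline{\mathbb H}=\mathbb S^{m-1}\times[-\infty,\infty]$, with $\mathsf s_{\omega,\mp\infty}=\pm1$. The functions $A\int\mathsf s\,\mathrm d\beta$, for probability laws $\beta$ on $\overline{\mathbb H}$, form a compact convex subset of $L^2(\gamma_m)$. Let $h_A$ be the projection of $h$ onto this set, and put
$$g=h-h_A,\qquad c_*=\max_{\overline{\mathbb H}}C_g.$$
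None of these depends on $d$. If $A=V$, then $g=0$. If $A<V$, then $g\ne0$ by Lem. A.2, and $c_*>0$ because half-spaces determine finite signed measures.

Optimality of the projection gives $\langle g,h_A\rangle=Ac_*$. Expanding the square and using (11),
$$\Delta(\nu):=\mathcal R(\nu)-\|g\|_2^2=\|f_\nu-h_A(E^\top\cdot)\|_2^2+2\,\mathbb E_\nu[Ac_*-|a|\,C_g(\omega,T_1)]\tag{18}$$
for $\nu\ll\nu_0$. Both terms are nonnegative. For arbitrary $\nu$, the function $\mathbb E[f_\nu\mid Z]$ lies in the convex set above, so $\mathcal R(\nu)\ge\|g\|_2^2$ as well.

**Lemma E.1.** *$\mathbb E\Delta(\widehat\nu)\le C(\lambda d)^{1/13}$.*

*Proof.* Let $\delta\in(0,1]$. Draw $(\omega,t)$ from a law representing $h_A$, and clip $t$ to $[-1/\delta,1/\delta]$. Independently draw $(w',b')$ from the prior and $a\sim\mathrm{Unif}[(1-\delta)A,A]$. Set $(w,b)=(\varsigma/\delta)(E\omega,-t)+(w',b')$, and let $\mu$ be the law of $(a,w,b)$.

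Convexity and the formula for a Gaussian shift give $K(\mu)\le Cd\delta^{-4}$. The perturbation $(\delta/\varsigma)(w'^\top X+b'-\Lambda)$ has second moment at most $C\delta^2$. By (8), $\|f_\mu-h_A(E^\top\cdot)\|_2\le C\delta^{1/3}$, and so $\Delta(\mu)\le C\delta^{1/3}$. Apply Lem. D.1 with $\delta=(\lambda d)^{3/13}$. □

### E.2 Proof of Thm. 5.1

The risk lower bound was shown above. For alignment, it suffices by Lem. E.1 to treat deterministic sequences with $\Delta(\nu)\to0$.

By (18), $|a|\to A$ in probability. Along a subsequence, the law of $(\omega,T_1)$ converges to a law $\beta$ on $\overline{\mathbb H}$ that is supported on $\{C_g=c_*\}$. Since $\mathbb E[f_\nu\mid Z]=\mathbb E_\nu[|a|\,\mathsf s_{\omega,T_1}]$, we have $h_A=A\int\mathsf s\,\mathrm d\beta$.

*No mass lies at infinity.* Suppose $\beta(t=-\infty)>0$. Then $c_*=\mathbb Eg$, and hence $\beta(t=+\infty)=0$. Since
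$$C_g(\omega,t)=\mathbb Eg-2\,\mathbb E[g\,\mathbf 1\{\omega^\top Z<t\}]\le c_*,$$
the integral of $g$ over every half-space is nonnegative.

By Fubini, there is a unit vector $\theta$ such that $\{\omega^\top\theta=0\}$ is null for both $\rho$ and $\beta$. For finite $t$ and $\omega^\top\theta\neq0$, the mean of $\mathsf s_{\omega,t}(Z)$ given $\pm\theta^\top Z>L$ tends to $\pm\operatorname{sgn}(\omega^\top\theta)$ as $L\to\infty$. Therefore
$$0\le\mathbb E[g\mid\theta^\top Z>L]+\mathbb E[g\mid\theta^\top Z<-L]\longrightarrow-2A\,\beta(t=-\infty),$$
a contradiction. The case $t=+\infty$ is the same with signs reversed.

*The angles vanish.* We now know that $T_1=T_0+S_1\tan\vartheta$ is tight. Since $\mathbb P(|T_1|\le L\mid a,w,b)\le L/\tan\vartheta$, the variable $\tan\vartheta$ is tight, and so is $T_0$. Let $(\omega,T,\sigma)$ be a limit in law of $(\omega,T_0,\tan\vartheta)$. Then
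$$C_g(\omega,T+\sigma S_1)=c_*\quad\text{almost surely},$$
with $S_1$ an independent standard normal variable. If $\mathbb P(\sigma>0)>0$, continuity gives $C_g(\omega,\cdot)\equiv c_*$ for some $\omega$. This is impossible, because its limits at $\pm\infty$ sum to zero. Hence $\vartheta\to0$ in probability.

*The rate for odd links.* The convex set is invariant under $f\mapsto-f(-\cdot)$. If $h$ is odd, uniqueness of the projection makes $g$ odd. Then $\mathbb Eg=0$ and $C_g\in C_0(\mathbb H)$. By Lem. A.1, there is a polynomial $H$ with $\|\partial_t^2C_H-C_g\|_\infty\le c_*/4$.

The test function $H(z)(|x_\perp|^2-n)$ is orthogonal to $h_A(E^\top\cdot)$ and has norm $\sqrt{2n}\,\|H\|_2$. By (18), its inner product with $f_\nu$ is at most $C\sqrt{d\Delta(\nu)}$. By (11) and Gaussian integration by parts, one neuron contributes
$$|a|\,\mathbb E[(S_1^2-1)\,C_H(\omega,T_1)]=|a|\tan^2\vartheta\;\mathbb E[\partial_t^2C_H(\omega,T_1)],$$
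where the expectations are over $\Lambda$ and $S_1$.

Call a neuron good if $|a|\,\mathbb E\,C_g(\omega,T_1)\ge Ac_*/2$. By the right-hand expression, a good neuron contributes at least $(Ac_*/4)\tan^2\vartheta$. The other neurons have mass at most $\Delta(\nu)/(Ac_*)$ by (18), and the left-hand expression shows that their contributions are bounded. Thus
$$\int\sin^2\vartheta\,\mathrm d\nu\le C\big(\sqrt{d\Delta(\nu)}+\Delta(\nu)\big).$$
Lem. E.1 and Jensen's inequality finish the proof. □

### E.3 Proofs of Cor. 5.2 and Prop. 5.3

*Proof of Cor. 5.2.* For $A>V$, use Thm. 4.2(ii).

For $A<V$, the law $\beta$ found above lives on $\mathbb H\cap\{C_g=c_*\}$, so $\beta\perp\check\beta$. Hence $h_A$ has a representation (4) of mass $A$. The same is true for $A=V$, where $h_A=h$.

In both cases, (18) and Lem. E.1 give $\mathbb E\|f_{\widehat\nu}-h_A(E^\top\cdot)\|_2^2\le Cd^{-(\kappa-1)/13}$. Apply Prop. 3.2 to $h_A$, with $k=1+\lfloor(\kappa-1)/100\rfloor$. For each $\eta>0$, with probability tending to one, mass at least $1-\eta$ lies within angle $O(\kappa^{-1/2})$, and therefore in $\mathcal C$. □

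*Proof of Prop. 5.3.* Under the Gaussian output prior, the Donsker–Varadhan inequality gives $\int a^2\,\mathrm d\nu\le4K(\nu)+2$. Also $U_N=o_{\mathbb P}(\lambda)$. With probability tending to one, the right side of (15) is therefore at most $\frac\lambda2(1+K(\nu))$ for all $\nu$. On this event,
$$\mathcal R(\widehat\nu)+\tfrac\lambda2K(\widehat\nu)\le\mathcal R(\mu)+2\lambda K(\mu)+2\lambda d.$$

Take $\mu$ from Prop. 3.1, with an arbitrary fixed $A>V$ and $\eta=1/A$. The density of $\mathrm{Unif}[-A,A]$ with respect to $\mathcal N(0,1)$ is bounded, so changing the prior adds at most a constant to $K(\mu)$. Since $A$ can be arbitrarily large,
$$\mathcal R(\widehat\nu)/\lambda+K(\widehat\nu)=o_{\mathbb P}(d\log\kappa).$$
As $\lambda d\log\kappa=d^{1-\kappa}\log\kappa\to0$, the risk vanishes. Lem. C.2 involves only the prior on $w$, so it still applies and gives $\widehat\nu(\mathcal C)\to0$. □
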